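# Iteration Complexity of the XRAY Conical Hull Algorithms under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The XRAY algorithms of Kumar, Sindhwani and Kambadur find the $r$ anchors of a separable non-negative matrix in $r$ iterations, without normalizing its columns. Their analysis under noise was left open. We bound from both sides the number of iterations needed at noise level $\varepsilon\to0$, for fixed anchors and a bounded ratio of column norms.

For XRAY (max), $2^r-1$ iterations give error $O(\sqrt\varepsilon)$, and with one iteration fewer the error need not tend to zero. For $r\ge3$, error $O(\varepsilon)$ takes $\Theta(\log^{r-2}(1/\varepsilon))$ iterations in the worst case, and for every exponent between $1/2$ and $1$ we determine the number of iterations within a factor $r$. The upper bounds count chains of faces of the cone and need no rank assumption. The lower bounds use orthonormal anchors. For exponents below 1 they also hold for XRAY (dist) and XRAY (rand).

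## 1 Introduction

Non-negative matrix factorization (NMF) seeks to write a matrix $X\in\mathbb R_+^{m\times n}$ as $WH$, with non-negative factors and a small inner dimension $r$. The factorization is *separable* if the columns of $W$, called *anchors*, occur among those of $X$ up to scaling (Donoho & Stodden, 2003; Arora et al., 2012). Finding the anchors then amounts to finding the extreme rays of $\operatorname{cone}(X)$.

The XRAY algorithms of Kumar, Sindhwani & Kambadur (2012) grow a cone by one column per iteration. They project an exterior point onto the current cone and add the column that is most extreme in the direction of the residual. The variants *max*, *dist* and *rand* differ in their choice of exterior point. That paper proves correctness on exactly separable data, observes good behavior under noise, and stresses that the columns need not be normalized. It leaves a formal noise analysis to future work.

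We give such an analysis in the usual model of column-wise noise. Throughout, $\|\cdot\|$ is the Euclidean norm, $r\ge2$, and $Y_j=X_j/\|X_j\|_1$.

**Definition 1.1 (Near-separability).** *Let $W\in\mathbb R_+^{m\times r}$ have columns $w_1,\dots,w_r$ of unit $\ell_1$-norm that are the distinct vertices of a polytope $P$. A matrix $X\ge0$ without zero columns is $\varepsilon$-separable with anchors $W$ if there are probability vectors $h_j$ with*
$$\|Y_j-Wh_j\|\le\varepsilon\quad\text{for all } j,$$
*and every standard basis vector occurs among the $h_j$. The spread of $X$ is $\rho=\max_j\|X_j\|_1/\min_j\|X_j\|_1$.*

The *error* $E_t$ after $t$ iterations is the largest distance from a column $Y_j$ to the cone of the selected columns. Since XRAY can be continued beyond $r$ iterations, we ask how large $t$ must be for $E_t$ to be small.

**Related Work:** Noise guarantees are known for the methods of Arora et al. (2012) and Bittorf et al. (2012). They are also known for the successive projection algorithm (Gillis & Vavasis, 2012), whose error bound Barbarino & Gillis (2024) proved tight. Mizutani (2013) compares these methods with XRAY and notes that XRAY alone lacks such a guarantee.

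The closest earlier work on the negative side is Gillis (2013). He points out, following a remark of Kumar et al., that a tie in the detection step can make XRAY select a non-anchor. He then proves robustness for a different algorithm, SNPA. This leaves open how many wrong selections XRAY can make and whether it recovers from them.

On the positive side, Blum, Har-Peled & Raichel (2015) analyze farthest-point insertion for convex hulls. They obtain error $O(\varepsilon^{1/3})$ with $O(r/\varepsilon^{2/3})$ points and absolute constants. Awasthi, Kalantari & Zhang (2018) analyze another vertex enumeration method under perturbation, in terms of the number of vertices of the perturbed hull, which can be $n$. We know of no earlier noise guarantee for XRAY and no superlinear lower bound in $r$ on its iterations.

Our upper bound sorts points into geometrically growing boxes, a device used by Hayes & Larman (1983) to count vertices of knapsack polytopes. Chains of faces and powers of a logarithm also appear together in the theory of random polytopes (Bárány & Buchta, 1993).

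**Contributions:** The following statements concern small $\varepsilon$. Constants may depend on $W$, on $\rho$ and on the target exponent.

- **An exact threshold.** XRAY (max) has error $O(\sqrt\varepsilon)$ after $2^r-1$ iterations. After $2^r-2$ iterations its error can exceed $1/(2\sqrt r)$, however small the noise. The example has exponentially many columns and exponential spread.
- **Intermediate accuracy.** Let $r\ge3$, $k\ge2$ and $\frac{k-1}{k}<\alpha\le\frac{k}{k+1}$. The worst-case number $T$ of iterations that XRAY (max) needs for error $O(\varepsilon^\alpha)$ satisfies
$$r+(k+1)^{r-1}-k^{r-1}\ \le\ T\ \le\ (k+1)^r-2k^r+(k-1)^r+1 .$$
The two sides differ by a factor of at most $r$. Spread $3r$ suffices for the lower bound.
- **Error proportional to the noise.** For $r\ge3$, XRAY (max) needs $\Theta(\log^{r-2}(1/\varepsilon))$ iterations in the worst case to reach error $O(\varepsilon)$. The lower bound uses spread at most $6r^2$ and matrices whose dimensions grow as $\varepsilon\to0$.
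- **The other rules.** The first two lower bounds also hold for *dist*, with a larger spread, and for *rand*, with repeated columns and probability $0.99$. The upper bounds hold for *dist* with an extra factor $\sqrt n$ in the error.
- **Normalization matters.** If $W$ has full column rank and $\rho=1$, then XRAY (max) reaches error $O(\varepsilon)$ in $r$ iterations. This follows from an argument of Gillis (2013).

## 2 Conical Hull Algorithms under Noise

**An informal description:** Each iteration maximizes a linear function over the data. If that function is constant on a face of $P$, the noise decides which point of the face is taken. The face is then used up, because later functions are non-positive at the selected point and have a positive maximum. This suggests one iteration per face, and a simplex has $2^r-1$ faces.

At finer accuracy, a point can look like a vertex at one scale, an edge point at a smaller scale, and so on. Faces must then be replaced by chains of faces.

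**Projections, Scores and Chains:** A vector $R$ is the residual of $x$ after projection onto a closed convex cone $\mathcal C$ if and only if
$$x-R\in\mathcal C,\qquad R^T(x-R)=0,\qquad R^Tc\le0\ \text{ for all }c\in\mathcal C. \tag{1}$$
Writing $R_j$ for the residual of $X_j$, we obtain
$$R_i^TX_i=\|R_i\|^2,\qquad R_i^TX_j\le R_i^TR_j. \tag{2}$$
Column $j$ is *exterior* if $R_j\ne0$, and its *normalized residual* is $\|R_j\|/\|X_j\|_1$. Thus $E_t$ is the largest normalized residual. It is at most 1 and does not increase with $t$.

The *score* of a non-zero $x\ge0$ in direction $u$ is $u^Tx/\|x\|_1$, a weighted average of the entries of $u$. To verify near-separability we will use the elementary inequality
$$\Big\|\frac{x}{\|x\|_1}-\frac{x'}{\|x'\|_1}\Big\|\le\frac{2\|x-x'\|_1}{\|x\|_1}. \tag{3}$$

Let $Z_k$ be the number of chains $F_1\subseteq\dots\subseteq F_k$ of non-empty proper faces of $P$, with repetitions allowed. Chains of non-empty proper subsets of $[r]=\{1,\dots,r\}$ correspond to maps $[r]\to\{0,\dots,k\}$ that take both values $0$ and $k$. Hence
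$$Z_k\le(k+1)^r-2k^r+(k-1)^r\le r\big((k+1)^{r-1}-k^{r-1}\big). \tag{4}$$
The second inequality follows by choosing an element that is mapped to $k$. In particular, $1+Z_1\le2^r-1$.

### 2.1 Algorithm Description and Robustness Result

> **Algorithm 1: XRAY (Kumar et al., 2012), run for $T$ iterations**
>
> Start with $A=\emptyset$ and $R=X$. Repeat $T$ times, or until $R=0$:
>
> 1. Choose an exterior point $i$:
>    - *max* maximizes $\|R_i\|$;
>    - *dist* maximizes $\|(R_i^TX)_+\|$;
>    - *rand* draws $i$ uniformly from the exterior columns.
> 2. **Detection:** add to $A$ a column of largest score in direction $R_i$.
> 3. **Projection:** recompute the residuals with respect to $\operatorname{cone}(X_A)$.

Scores are normalized by the all-ones vector, as in the original implementation, and projections are exact. Ties are broken arbitrarily. In all our lower bounds the column of largest score is unique up to repeated columns, so a special treatment of ties would not affect them. We do not study the separate *greedy* variant, which has no guarantee even without noise.

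Two lemmas relate $E_t$ to the selection rules and to anchor recovery.

**Lemma 2.1.** *The point chosen by dist satisfies $\|R_i\|\ge\max_j\|R_j\|/\sqrt n$. If the current error is $E$, the points chosen by max and dist have normalized residual at least $E/\rho$ and $E/(\rho\sqrt n)$, respectively.*

*Proof.* Put $M=\max_j\|R_j\|$. By (2), every $i$ satisfies
$$\|R_i\|^2\le\|(R_i^TX)_+\|\le\sqrt n\,M\|R_i\|.$$
The choice of *dist* therefore satisfies $\sqrt n\,M\|R_i\|\ge M^2$. The second claim follows from $M\ge E\min_j\|X_j\|_1$. ∎

**Lemma 2.2.** *After $t\ge1$ iterations, every anchor is within $O(E_t+\varepsilon)$ of a selected $Y_j$, with a constant depending only on $W$. Conversely, some anchor is at distance at least $E_t-\varepsilon$ from the whole current cone.*

*Proof.* Fix $l$ and put $\eta=E_t+\varepsilon$. We may assume $\eta\le\|w_l\|/2$. Since $w_l$ is a vertex of $P$, there is a vector $g$ with $g^Tw_l=0$ and $g^Tw_{l'}\ge1$ for $l'\ne l$.

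Some $x=\sum_{j\in A}\beta_jY_j$ with $\beta\ge0$ lies within $\eta$ of $w_l$. Then $\sum_j\beta_j\ge\|x\|\ge\|w_l\|/2$ and $g^Tx\le\|g\|\eta$. So $g^TY_j\le2\|g\|\eta/\|w_l\|$ for some $j\in A$. For this column, $1-h_j(l)\le g^TWh_j=O(\eta)$, which proves the first claim.

The converse holds because the distance to a convex cone is a convex function. ∎

The main upper bound applies to every way of choosing exterior points.

**Theorem 2.1.** *There are constants $C$ and $K_0>1$, depending only on $W^TW$, with the following property. Let $k\ge1$ and $0<\varepsilon\le K_0^{-(k+1)}$, and let $X$ be $\varepsilon$-separable with anchors $W$. In any run of XRAY, at most $1+Z_k$ iterations use an exterior point whose normalized residual exceeds $C\varepsilon^{k/(k+1)}$.*

*Proof.* Put $K=\varepsilon^{-1/(k+1)}\ge K_0$ and $\tau=K^{-k}=\varepsilon K$. We take $C$ and $K_0\ge r$ large enough for the inequalities below.

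Consider an iteration other than the first whose exterior point $i$ has normalized residual $\lambda>C\tau$. Define
$$u=R_i/\|R_i\|,\qquad M=\max_l u^Tw_l,\qquad g(x)=M-u^Tx.$$
Then $0\le g\le2$ on $P$. Since $u^TY_i=\lambda$, we have $M\ge\lambda-\varepsilon>0$.

Let $h$ be the probability vector of the column selected now, and $h'$ that of any column selected earlier. Some noisy anchor has score at least $M-\varepsilon$ in direction $u$, and earlier columns have score at most $0$. Hence
$$g(Wh)\le2\varepsilon,\qquad g(Wh')\ge M-\varepsilon\ge\lambda-2\varepsilon. \tag{5}$$

*Step 1: $g$ is not small on all of $P$.* Let $\phi$ be the projection of the all-ones vector onto the column space of $W$, so that $\phi^Tw_l=1$ for all $l$. For large $K_0$, every column has $\phi^TY_j\ge1/2$. The projection $\sum_j\beta_jY_j$ of $Y_i$ onto the current cone has norm at most 1, so $\sum_j\beta_j\le2\|\phi\|$.

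The component of $\lambda u=Y_i-\sum_j\beta_jY_j$ orthogonal to the column space therefore has norm at most $(1+2\|\phi\|)\varepsilon\le\lambda/2$. So the component of $u$ in the column space has norm at least $1/2$. It follows that $\max_l|u^Tw_l|\ge c_0$ for a constant $c_0>0$.

Put $G=\max_Pg$. By (5), $M\le G+\varepsilon$, so every $u^Tw_l$ lies in $[-G,G+\varepsilon]$. Thus $G\ge c_0-\varepsilon\ge c_0/2$.

*Step 2: assigning a chain.* The barycenter of a non-empty set $S$ of vertices lies in the relative interior of the smallest face $F$ containing $S$. So there is a constant $c_1\in(0,1]$ such that, for every $S$ and every vertex $w$ of $F$, the barycenter equals $c_1w+(1-c_1)x$ for some $x\in F$. As $g$ is affine and non-negative on $P$, we get $c_1\max_Fg\le\max_Sg$.

For $j=1,\dots,k$, let $F_j$ be the smallest face containing $\{w_l:h(l)\ge K^{-j}\}$. These faces are nested, and they are non-empty because $K\ge r$. By (5), $h(l)g(w_l)\le2\varepsilon$ for all $l$, and so
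$$\max_{F_j}g\le2\varepsilon K^j/c_1. \tag{6}$$
For $j=k$ the right side is $2/(c_1K)<c_0/2$. By Step 1, $F_k$ is a proper face.

*Step 3: no chain occurs twice.* Suppose an earlier vector $h'$ gave the same chain. If $h'(l)<K^{-k}$, then $h'(l)g(w_l)\le2\tau$. Otherwise take the least $j\ge1$ with $h'(l)\ge K^{-j}$. Then $w_l\in F_j$ and $h'(l)\le K^{1-j}$, so (6) gives $h'(l)g(w_l)\le2\tau/c_1$.

Summing over $l$ and using (5), we obtain $\lambda\le2\varepsilon+2r\tau/c_1\le C\tau$, a contradiction. Apart from the first iteration, there are thus at most $Z_k$ iterations of this kind. ∎

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, XRAY (max) satisfies*
$$E_{1+Z_k}\le C\rho\,\varepsilon^{k/(k+1)}.$$
*For $\varepsilon\le K_0^{-2}$ it satisfies $E_{2^r-1}\le C\rho\sqrt\varepsilon$, and it reaches error $CK_0^2\rho\,\varepsilon$ within $O(\log^{d-2}(1/\varepsilon))$ iterations, where $d=\operatorname{rank}W$. The same holds for XRAY (dist) with $\rho\sqrt n$ in place of $\rho$.*

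*Proof.* If the first bound failed, then by Lemma 2.1 each of the first $2+Z_k$ iterations would be counted in Theorem 2.1. The second bound is the case $k=1$.

For the last bound take the largest admissible $k$. Then $k=O(\log(1/\varepsilon))$ and $\varepsilon^{-1/(k+1)}\le K_0^2$. The polytope $P$ has dimension $d-1$, so a strictly increasing chain of non-empty proper faces has $s\le d-1$ members. It yields $\binom{k-1}{s-1}$ chains of length $k$. Hence $Z_k=O(k^{d-2})$. ∎

**Remarks:** (1) The bounds for *max* do not depend on $n$, and they do not change when zero rows are appended to $W$. (2) Theorem 2.1 bounds the length of a run of *rand* if it samples only among columns whose normalized residual exceeds the stated threshold. We claim no upper bound for *rand* without a threshold.

## 3 Worst-case Constructions

In this section the anchors are standard basis vectors, so poor conditioning plays no role.

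Rescaling a column changes neither its score nor its normalized residual. It affects only the choice of exterior point, and this lets us treat the three rules together. Give each column a *level* in $\{0,\dots,D\}$. Call a run *orderly* if it always chooses an exterior point whose level is lowest among the exterior columns.

**Lemma 3.1.** *Suppose that, at every stage of every orderly run, each exterior column of lowest level has normalized residual at least $c$ times the current error, where $0<c\le1$.*

1. *If the columns of level $j$ are scaled to $\ell_1$-norm $\Lambda^{-j}$ with $\Lambda>\sqrt n/c$, every run of max or dist is orderly.*
2. *If each column of level $j$ is repeated $(100n^2)^{D-j}$ times, rand is orderly with probability at least $0.99$.*

*Proof.* Assume the run has been orderly so far. Let $E$ be the current error and $j$ the lowest exterior level.

In the first case, a column of higher level has residual norm at most
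$$\Lambda^{-j-1}E<c\Lambda^{-j}E/\sqrt n\le\max_i\|R_i\|/\sqrt n.$$
By Lemma 2.1, neither rule chooses it.

In the second case, a higher level is drawn with probability at most $n/(100n^2)$. There are at most $n$ iterations, since copies of a selected column are never selected later. ∎

### 3.1 One Iteration for Every Face

**Theorem 3.1.** *Let $r\ge2$ and $0<\varepsilon<1$. For each of max, dist and rand there is an $\varepsilon$-separable matrix with $r+1$ rows and $r$ orthonormal anchors on which XRAY selects $2^r-1$ columns, the anchors last, and*
$$E_{2^r-2}>\frac1{2\sqrt r}.$$
*For rand this holds with probability at least $0.99$. The spread and the number of columns are bounded in terms of $r$ alone.*

*Proof.* Index the rows by $0,\dots,r$ and put $\eta=\varepsilon/2$. For each non-empty $S\subseteq[r]$ take the column
$$x_S=\mathbf 1_S+\eta e_0,$$
with level $r-|S|$. By (3), the matrix is $\varepsilon$-separable with anchors $e_1,\dots,e_r$.

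Suppose that the selected sets are all sets of size greater than $s$ and some of size $s$. Let $S$ be an unselected set of size $s$, and put $\sigma=\|x_S\|^2=s+\eta^2$. We claim that the residual of $x_S$ is
$$R=\frac{x_S-\sigma\mathbf 1_{[r]\setminus S}}{1+\sigma(r-s)}. \tag{7}$$
Indeed,
$$x_S-R=\frac{\sigma}{1+\sigma(r-s)}\sum_{j\in[r]\setminus S}x_{S\cup\{j\}},$$
and $R$ is orthogonal to each term. Every selected set $S'$ satisfies $S'\not\subseteq S$. For any set with this property, $R^Tx_{S'}$ has the sign of $x_S^Tx_{S'}-\sigma|S'\setminus S|\le0$. This verifies (1). Moreover,
$$\|R\|^2=R^Tx_S=\frac1{1/\sigma+r-s}>\frac1{r-s+1}\ge\frac1r. \tag{8}$$

For $S'\subseteq S$, the score of $x_{S'}$ is a fixed positive multiple of
$$\frac{|S'|+\eta^2}{|S'|+\eta},$$
which increases strictly with $|S'|$. So the detection step selects $x_S$ itself.

By induction, every orderly run selects all $2^r-1$ columns in order of non-increasing size. By (8), Lemma 3.1 applies with $c=1/((r+1)\sqrt r)$. Just before the last iteration, the remaining singleton has normalized residual greater than $1/((1+\eta)\sqrt r)$. ∎

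For *max* a simple scaling works, and the noise can be random.

**Proposition 3.1.** *On the columns $2^{|S|}x_S$, XRAY (max) selects all $2^r-1$ columns in order of non-increasing $|S|$. It does the same on $X^0+\eta U$, where $X^0$ has columns $2^{|S|}\mathbf 1_S$ padded with zeros to $m\ge m_0(r)$ rows, and $U$ has independent entries uniform on $[0,1]$. With probability at least $0.99$ over $U$, the latter holds for all sufficiently small $\eta>0$.*

*Proof.* The full set has the largest norm, so it is the first exterior point. Consider a later stage, with $s<r$, and a set $S'$ of size $j<s$. The average of the columns of its supersets of size $s+1$ lies at distance $(s+1-j)/\sqrt{r-j}$ from $x_{S'}$. Since $s+1-j\le2^{s-j}$, the scaled residual of $S'$ has norm at most $2^s/\sqrt{r-j}$. By (8), this is strictly less than for any unselected set of size $s$. This proves the first claim.

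The comparison stays strict at $\eta=0$, because $\sigma=s\ge2$ whenever such an $S'$ exists. Formula (7) also holds at $\eta=0$. The selected columns orthogonal to $R$ are then exactly those of the sets $S\cup\{j\}$. They are linearly independent and have positive coefficients in the projection. Under a small perturbation, the projection therefore remains the least-squares projection onto these columns. In particular, the comparison of residual norms persists.

It remains to compare the scores of the sets $S'\subseteq S$ in $X^0+\eta U$. At $\eta=0$ they share a value $c>0$, and all other scores are non-positive. The numerator of a score is a smooth function of the Gram matrix of the data. The derivative of that matrix at $\eta=0$ involves only the first $r$ rows of $U$. Hence the derivative of the score of $S'$ is
$$-c\,\frac{\|U_{S'}\|_1}{2^{|S'|}|S'|}+O_r(1),$$
where $U_{S'}$ is the corresponding column of $U$.

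For large $m$, all column sums of $U$ lie in $[0.4m,0.6m]$ with probability at least $0.99$. The displayed fraction is then at most $0.6m/(2^ss)$ for $S'=S$, and at least $0.8m/(2^ss)$ for $S'\subsetneq S$. So $S$ has the largest score when $m$ is large and $\eta$ is small. ∎

**Remark:** The failure does not need exponentially many columns. Keep only the singletons and the $n-r$ largest other sets. The same proof shows that XRAY (max) selects every non-anchor before its first anchor. With $r\ge3$ and $n=2r$, a run of $r$ iterations returns no anchor at all.

### 3.2 Error Exponents between 1/2 and 1

We now replace zero-one vectors by vectors whose entries range over $k+1$ scales. The first $r$ iterations leave a thin layer of the simplex uncovered along one facet. The rest of the run takes place in that layer.

**Theorem 3.2.** *Let $r\ge3$ and $k\ge2$, and put $L_k=r+(k+1)^{r-1}-k^{r-1}$. There is $c>0$ such that, for all sufficiently small $\varepsilon$ and each of max, dist and rand, some $\varepsilon$-separable matrix with $W=I_r$ gives*
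$$E_t\ge c\,\varepsilon^{(k-1)/k}\qquad\text{for all }t<L_k.$$
*For rand this holds with probability at least $0.99$. The spread and the number of columns are bounded in terms of $r$ and $k$. For max the spread is at most $3r$.*

*Proof.* Put $q=r-1$ and index the rows by $0,\dots,q$. Let $\Lambda=2^{1/(qk)}$, and fix $\kappa>0$ with $1+q^3\kappa^2<\Lambda^2$. For a small $\xi>0$ put
$$\delta=\kappa\xi^{k-1},\qquad\theta=2q\delta\xi.$$
All $o(1)$ terms refer to $\xi\to0$.

Define numbers $z_1,\dots,z_{q+1}$ by
$$(1+(i-1)\delta^2)z_i=1-\delta\sum_{l=1}^{i-1}z_l. \tag{9}$$
Subtracting consecutive equations gives $(1+i\delta^2)z_{i+1}=(1+(i-1)\delta^2-\delta)z_i$. Hence $1=z_1>\dots>z_{q+1}=1-o(1)$.

The columns are
$$z=e_0+\sum_{i=1}^qz_ie_i,\qquad v=e_0+\xi^k\sum_{i=1}^qe_i,\qquad \ell_i=e_i+\delta e_0\quad(1\le i\le q),$$
together with
$$x_a=\sum_{i=1}^q\xi^{a_i}e_i+\theta|a|e_0\qquad\text{for } a\in\{0,\dots,k\}^q\text{ with }\min_ia_i=0,$$
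where $|a|=\sum_ia_i$. There are $(k+1)^q-k^q$ columns $x_a$. Give $z$ level 0, give $v$ and the $\ell_i$ level 1, and give $x_a$ level $1+|a|$.

All columns lie in $\operatorname{cone}(I_r)$. The column $v$ is within $O(\xi^k)$ of $e_0$. The column $x_a$ with $a_i=0$ and all other entries equal to $k$ is within $O(\xi^k)$ of $e_i$. By (3), the matrix is $C'\xi^k$-separable for some $C'=C'(r,k)$. We choose $\xi$ so that $C'\xi^k=\varepsilon$, and we follow an orderly run.

*Step 1: the first $r$ iterations select $\ell_1,\dots,\ell_q,v$.* Suppose $\ell_1,\dots,\ell_{i-1}$ have been selected, where $1\le i\le q+1$. The residual of $z$ is
$$R=z_i\Big(e_0-\delta\sum_{l=1}^{i-1}e_l\Big)+\sum_{l=i}^qz_le_l.$$
To see this, note that $R$ is orthogonal to the selected columns, and that (9) gives $z-R=\sum_{l=1}^{i-1}(z_l+\delta z_i)\ell_l$. Its norm is at least $1-o(1)$.

If $i\le q$, the largest entries of $R$ are exactly those in rows $0$ and $i$. The only column supported on these two rows is $\ell_i$, so it is selected. If $i=q+1$, the score increases with the fraction of a column's mass in row 0, so $v$ is selected. Afterwards $z$ lies in the current cone, because
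$$z=\sigma v+\sum_{l=1}^q(z_l-\sigma\xi^k)\ell_l,\qquad\sigma=\frac{1-\delta\sum_{l=1}^qz_l}{1-q\delta\xi^k}=1+o(1).$$
From now on the error is at most $\delta$, since
$$\Big\|x_b-\sum_i\xi^{b_i}\ell_i\Big\|=\delta\sum_i\xi^{b_i}-\theta|b|\le\delta\|x_b\|_1. \tag{10}$$

*Step 2: a direction in which $x_a$ has the largest score.* Suppose that $x_a$ is unselected, that all $x_b$ with $|b|<|a|$ are selected, and that none with $|b|>|a|$ is. Let $F=\{i:a_i=0\}$ and $f=|F|\ge1$. For $i\in[q]\setminus F$ put
$$\Delta_i=\xi^{a_i-1}(1-\xi),\qquad d_i=\Delta_ie_i-\theta e_0.$$
Then $x_a+d_i$ is the selected column obtained by lowering $a_i$ by one.

Let $\mu$ solve the linear equation
$$\mu=f\delta-\theta|a|-(q-f)(\mu+\theta)\frac{\xi}{1-\xi}.$$
Then $\mu=f\delta(1-o(1))$ and $0<\mu\le f\delta$. Define a vector $u$ by
$$u_0=-1,\qquad u_i=\delta\quad(i\in F),\qquad u_i=-\frac{\mu+\theta}{\Delta_i}\quad(i\in[q]\setminus F).$$
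Direct substitution gives
$$u^Tx_a=\mu,\qquad u^T\ell_i=0\quad(i\in F),\qquad u^T(x_a+d_i)=0\quad(i\in[q]\setminus F). \tag{11}$$
The inner products of $u$ with $v$ and with the remaining $\ell_i$ are negative, so $u^Tz\le0$ as well.

For $0\le\nu\le\delta$ we can write
$$u^Tx_b-\nu\|x_b\|_1=\sum_{i=1}^q\psi_i(b_i),\qquad\psi_i(l)=(u_i-\nu)\xi^l-(1+\nu)\theta l.$$
We claim that $\psi_i$ has its unique maximum on $\{0,\dots,k\}$ at $a_i$. For $i\in F$ this holds because $\psi_i$ is strictly decreasing. For $i\notin F$ and $l>a_i$, using $q\ge2$,
$$\psi_i(l)-\psi_i(a_i)\le(\nu-u_i)\xi^{a_i}-\theta\le(1+q+o(1))\delta\xi-2q\delta\xi<0.$$
For $i\notin F$ and $1\le l\le a_i$,
$$\psi_i(l-1)-\psi_i(l)\le u_i\Delta_i+(1+\nu)\theta=-\mu+\nu\theta<0. \tag{12}$$
This proves the claim, which we use twice.

First take $\nu=\mu/\|x_a\|_1\le\delta$. The claim shows that $x_a$ is the unique column of largest score in direction $u$.

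Next take $\nu=0$. Every selected $x_b$ has $b_i<a_i$ for some $i$, so the claim and (12) give $u^Tx_b\le u^Tx_a-\mu=0$. Thus $u$ is non-positive on the current cone.

*Step 3: the residual of $x_a$ is a positive multiple of $u$.* For $0\le s\le1/\delta$ define the non-negative numbers
$$\alpha=1-s\delta,\qquad\beta_i=(\xi^{a_i}-su_i)/\Delta_i\quad(i\in[q]\setminus F).$$
The vector $x_a-su-\alpha\sum_{i\in F}\ell_i-\sum_i\beta_id_i$ vanishes in rows $1,\dots,q$. Its entry in row 0 is
$$\theta|a|+s-\alpha f\delta+\theta\sum_i\beta_i.$$
This equals $-f\delta(1-o(1))$ at $s=0$ and is positive at $s=1/\delta$, so it vanishes for some $s>0$. For that $s$,
$$\Big(1+\sum_i\beta_i\Big)x_a=su+\alpha\sum_{i\in F}\ell_i+\sum_i\beta_i(x_a+d_i).$$
By (1), (11) and Step 2, the residual of $x_a$ is a positive multiple of $u$. Choosing $x_a$ as the exterior point therefore selects $x_a$. By induction, an orderly run lasts exactly $L_k$ iterations.

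*Step 4: residual norms and scaling.* Since $\Delta_i\ge\xi^{k-1}(1-\xi)$, we have $\|u\|^2\le1+q^3\kappa^2+o(1)$. Also $\|x_a\|_1=f+o(1)$. For small $\xi$, the normalized residual of $x_a$ is thus
$$\frac{\mu}{\|u\|\,\|x_a\|_1}>\frac\delta\Lambda. \tag{13}$$
So the error exceeds $\delta/2=\Omega(\varepsilon^{(k-1)/k})$ until the run ends. By Step 1, (10) and (13), Lemma 3.1 applies with constant $1/(2r)$. This settles all three rules.

For *max* a milder scaling suffices. Multiply $z$ by 3, scale $x_a$ to $\ell_1$-norm $2\Lambda^{-|a|}\in[1,2]$, and leave the other columns unchanged. During Step 1 the residual of $3z$ has norm greater than 2, so it is chosen. Afterwards (10) and (13) force an orderly run. The spread is at most $3r$. ∎

**Remarks:** (1) Corollary 2.1, Theorem 3.2 and (4) give the two-sided bound in the introduction. (2) Since $L_2\ge2^r$ for $r\ge3$, the error $O(\sqrt\varepsilon)$ after $2^r-1$ iterations cannot be improved.

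### 3.3 Error Proportional to the Noise

Here the number of scales must grow as $\varepsilon\to0$ while the spread stays bounded. We arrange for many exterior points to project onto one selected column. Each then keeps the same residual until its turn comes.

**Theorem 3.3.** *Let $r\ge3$ and $B\ge1$. There is $c>0$ such that, for all sufficiently small $\varepsilon$, some $\varepsilon$-separable matrix with spread at most $6r^2$ makes XRAY (max) satisfy*
$$E_t>B\varepsilon\qquad\text{for all }t\le c\log^{r-2}(1/\varepsilon).$$
*The anchors are $r$ standard basis vectors, and the matrix has $O(\log^{r-2}(1/\varepsilon))$ rows and columns.*

*Proof.* Let $\xi>0$ be a small constant, depending on $r$ and $B$. Put
$$\zeta=\varepsilon/2,\qquad\delta=\zeta\xi^{-1/3},\qquad k=\lfloor\log\delta/\log\xi\rfloor.$$
For small $\varepsilon$ we have $k\ge1$, $\delta\le\xi^k$ and $k=\Theta(\log(1/\varepsilon))$. The $o(1)$ terms below refer to $\xi\to0$ and are uniform in such $\varepsilon$.

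Name the standard basis vectors $e_1,\dots,e_r$, $f_0$, and $f_a$ for $a\in\{1,\dots,k\}^{r-2}$. For each $a$ define
$$\gamma_{a,i}=2\delta\xi^{1-a_i}\le2\xi,\qquad\mu_a=\delta\Big(1+\sum_{i=1}^{r-2}\gamma_{a,i}\Big)\in[\delta,2\delta],$$
$$u_a=\mu_ae_r-e_{r-1}-\sum_{i=1}^{r-2}\gamma_{a,i}e_i+\xi^{1/3}f_a.$$
Note that $1\le\|u_a\|=1+o(1)$. The columns are
$$b=e_r+\delta\sum_{i<r}e_i,\qquad g_i=e_i+\zeta f_0\quad(1\le i\le r),\qquad s=b+(1-\delta)\sum_{i<r}g_i,$$
$$y_a=e_r+\sum_{i=1}^{r-2}\xi^{a_i}e_i+\zeta f_a,\qquad z_a=b+\frac{\delta}{2}\,\frac{u_a}{\|u_a\|}.$$
All are non-negative and have $\ell_1$-norm at least 1. Each has at most a fraction $\zeta$ of its mass outside the first $r$ rows. By (3), the matrix is $\varepsilon$-separable with anchors $e_1,\dots,e_r$.

We multiply $s$ by $5r$, and each $z_a$ by a factor in $(2r,4r]$ to be fixed below. The spread is then at most $6r^2$.

*Step 1: the first $r$ iterations select $b$ and $g_1,\dots,g_{r-1}$.* The first exterior point is $s$. Its largest entries are exactly those in the first $r$ rows, and $b$ is the only column supported there. So $b$ is selected.

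Now let $U\subseteq[r-1]$ be the non-empty set of indices $i$ for which $g_i$ is still unselected. As $\xi\to0$, the selected columns tend to distinct standard basis vectors and $s$ tends to $\mathbf 1_{[r]}$. The residual of $s$ is therefore $\mathbf 1_U+o(1)$. After scaling, its norm exceeds the norm of every other column, so $s$ is chosen again.

The scores are $1-o(1)$ for $g_i$ with $i\in U$, at most $(r-1)/r+o(1)$ for $s$, and $o(1)$ for all other columns. So some $g_i$ with $i\in U$ is selected.

After $r$ iterations, $s$ lies in the current cone. Comparing $g_r$ with $b$, and $y_a$ with $b+\sum_i\xi^{a_i}g_i$, shows that these columns have residual norm at most $r\delta$ from now on.

*Step 2: the exterior point $z_a$ selects $y_a$.* List the indices $a$ in order of non-decreasing $\sum_ia_i$. If $a'$ precedes $a$, then $a'_i<a_i$ for some $i$, and hence
$$u_a^Ty_{a'}\le\mu_a-\gamma_{a,i}\xi^{a_i-1}=\mu_a-2\delta\le0.$$
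Also $u_a^Tb=0$, and $u_a^Tg_i<0$ for $i<r$. Suppose that only columns $y_{a'}$ with $a'$ preceding $a$ have been added since Step 1. By (1), $z_a$ then projects onto $b$. Its residual has direction $u_a$ and, before scaling, norm exactly $\delta/2$.

In direction $u_a$, every column that vanishes in row $f_a$ has score at most $\mu_a$. The column $z_a$ has score at most $\delta\|u_a\|/2<\mu_a$. Since $\|y_a\|_1\le1+r\xi$,
$$u_a^Ty_a-\mu_a\|y_a\|_1\ge\delta\xi^{2/3}-2(r-2)\delta\xi-2r\delta\xi>0.$$
So $y_a$ is the unique column of largest score.

*Step 3: the points $z_a$ are chosen in the listed order.* Since $u_a^Ty_a>0$, the distance from $z_a$ to $\operatorname{cone}(b,y_a)$ is strictly less than $\delta/2$. Choose $\omega\in[1/2,1)$ such that this distance is at most $\omega\delta/2$ for every $a$. Let the multipliers of the $z_a$ decrease strictly along the list, within $(4r\omega,4r]$.

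Consider the first $a$ for which $y_a$ is unselected. The scaled residual of $z_a$ has norm greater than $2r\omega\delta\ge r\delta$, and greater than that of every later $z_{a'}$. Every earlier $z_{a'}$ has scaled residual norm at most $2r\omega\delta$. All other columns have residual norm at most $r\delta$. So *max* chooses $z_a$ and selects $y_a$.

By induction, for every $t<r+k^{r-2}$ some $z_a$ has unscaled residual norm at least $\delta/2$. As $\|z_a\|_1=1+o(1)$,
$$E_t\ge\delta/3=\varepsilon\,\xi^{-1/3}/6,$$
which exceeds $B\varepsilon$ when $\xi$ is small. ∎

Together with Corollary 2.1, this gives the worst-case order $\Theta(\log^{r-2}(1/\varepsilon))$.

### 3.4 Effect of Column Normalization

All three constructions use columns of unequal norm. For *max* with linearly independent anchors this is necessary. On normalized data the algorithm becomes a conical version of SNPA, a variant mentioned by Gillis (2013). The strong convexity argument of that paper and of Gillis & Vavasis (2012) then applies.

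**Proposition 3.2.** *Let $W$ have full column rank, and let $X$ be $\varepsilon$-separable with anchors $W$ and spread 1. Then XRAY (max) satisfies $E_r=O(\varepsilon)$, with a constant depending only on $W$.*

*Proof.* We may assume that $X=Y$ and that $\varepsilon$ is small. By (2), the score of column $j$ is at most $\|R_i\|\|R_j\|$, while column $i$ has score $\|R_i\|^2$. So the selected column has a residual of largest norm.

Suppose that the columns selected so far are within $O(\varepsilon)$ of distinct anchors $w_l$, $l\in J\ne[r]$. Projections of points in the unit ball onto the current cone and onto $\operatorname{cone}(W_J)$ have bounded coefficients. The two distances therefore differ by $O(\varepsilon)$.

Let $v_l$ be the residual of $w_l$ with respect to $\operatorname{cone}(W_J)$, and put $M=\max_l\|v_l\|$. For $l\in J$ we have $v_l=0$. For $l\notin J$, linear independence shows that $v_l$ is non-zero and differs from every other $v_{l'}$. The probability vector $h$ of the next selected column satisfies
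$$M^2-O(\varepsilon)\le\Big\|\sum_lh(l)v_l\Big\|^2=\sum_lh(l)\|v_l\|^2-\sum_{l<l'}h(l)h(l')\|v_l-v_{l'}\|^2.$$
Hence $h$ has weight $O(\varepsilon)$ on $J$. Its largest entry is then at some $l\notin J$, and the last sum forces all other entries to be $O(\varepsilon)$. So the next column is within $O(\varepsilon)$ of a new anchor, and the claim follows by induction. ∎

The data need not be modified to obtain this guarantee. It is enough to choose the exterior point that maximizes $\|R_i\|/\|X_i\|_1$.

## 4 Conclusions and Future Work

XRAY (max) does recover the anchors under small noise, but it can need one iteration for every face of the anchor polytope. For $r\ge3$, no number of iterations that depends only on $r$ guarantees an error proportional to the noise. Both effects occur with orthonormal anchors, and for linearly independent anchors both disappear when residuals are compared after normalization. These are worst-case statements about anchor recovery. They do not conflict with the better classification accuracy that Kumar et al. observed on unnormalized text data.

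It remains open to close the factor $r$ for exponents between $1/2$ and $1$, and to find the smallest spread that permits exponentially long runs. We also do not know which rank-deficient cones attain the bound of Theorem 2.1.
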